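\documentclass[oneside,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\trans}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\tL}{\tilde{L}}
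\newcommand{\twonorm}[1]{\lVert #1 \rVert_{2}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_{1}}
\newcommand{\fronorm}[1]{\lVert #1 \rVert_{F}}
\newcommand{\infnorm}[1]{\lVert #1 \rVert_{\infty}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{A Hold-Out Proof of Efficient Contrastive PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Shen's theorem that, under a large-margin condition, a semi-definite program PAC learns linear representations from contrastive samples. The known proof rests on the Rademacher generalization bound, and through it on symmetrization with a ghost sample and McDiarmid's inequality. Ours uses none of these. We read the Rademacher signs as a split of the data into a training part and a hold-out part, bound one exponential moment by independence, and average over the splits. The only other probabilistic tools are the inequalities of Jensen and Markov. The argument covers every constraint set and every optimal solution. It also gives a stronger bound, whose confidence term does not depend on the range of the loss.
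\end{abstract}

\section{Introduction}

In contrastive learning, supervision comes from comparisons. The learner sees an anchor $x$ and two further examples $y$ and $z$, and is told which of the two is closer to the anchor. It seeks a representation of the examples whose distances predict such comparisons.

The theory of this problem has followed two lines. One bounds the population contrastive loss by Rademacher complexity \cite{arora,lei}. The other, begun by Alon et al.~\cite{alon}, treats a comparison as a binary label in the PAC model \cite{valiant} and determines the sample complexity over finite domains; see \cite{arvanitakis} for recent tight bounds with a margin. Shen \cite{shen} connected the two lines and obtained an efficient PAC learner for linear representations over an arbitrary domain $\calX \subset \R^d$. The proof of that result is the subject of this paper.

\begin{definition}[Contrastive PAC learning \cite{alon,shen}]
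Let $\calH$ be a class of maps from $\calX^3$ to $\{-1,1\}$. The learner receives $\epsilon, \delta \in (0,1)$ and independent samples $(x,y,z,b)$ from an unknown distribution $D$, under which $b = h^*(x,y,z)$ for some $h^* \in \calH$. With probability at least $1-\delta$, it must return a map $\hat h$ whose error rate $\err_D(\hat h) := \Pr_D(\hat h(x,y,z) \neq b)$ is at most $\epsilon$.
\end{definition}

A linear representation is a matrix $W$ from a constraint set $\calW \subset \R^{d' \times d}$. It predicts the sign of
\begin{equation*}
g_W(x,y,z) := \twonorm{Wx - Wz}^2 - \twonorm{Wx - Wy}^2,
\end{equation*}
and we write $\err_D(W)$ for the error rate of this prediction. Shen's algorithm replaces $W\trans W$ by a variable $G$ in a set $\calG \supset \{W\trans W : W \in \calW\}$, minimizes the empirical hinge loss over $\calG$, and factors the minimizer as $\hat W\trans \hat W$.

\subsection{Main results}

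Let $\calR(\Theta \circ S)$ be the empirical Rademacher complexity of the hinge losses on a set $S$ of $n$ samples, and let $c$ be the supremum of these losses. The main theorem of \cite{shen} (Theorem~10 there) states that under a margin condition, with probability at least $1-\delta$,
\begin{equation}\label{eq:shen}
\err_D(\hat W) \leq 2 \calR(\Theta \circ S) + 5c \sqrt{\frac{2\log(8/\delta)}{n}},
\end{equation}
and that the algorithm takes polynomial time for convex $\calG$. We prove it in the following sharper form.

\begin{theorem}[Theorem~\ref{thm:main}, informal]
If some $W^* \in \calW$ has $b \cdot g_{W^*}(x,y,z) \geq 1$ almost surely, then with probability at least $1-\delta$, every possible output $\hat W$ satisfies both \eqref{eq:shen} and
\begin{equation*}
\err_D(\hat W) \leq 2 \calR(\Theta \circ S) + 2\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation*}
The bound \eqref{eq:shen} also holds for the approximate minimizer that a polynomial-time solver returns when $\calG$ is convex.
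\end{theorem}

Our contribution is the proof. In \cite{shen}, the bound \eqref{eq:shen} is deduced from the Rademacher generalization bound \cite{koltchinskii,bbl,bm}, which is quoted and which contains all of the probabilistic work. The simplest proof of that bound known to us is the textbook one \cite[Theorem~26.5]{ssbd}, \cite[Theorem~3.3]{mohri}, which recent treatments also follow \cite{bandeira,sonoda}. It has three stages:
\begin{enumerate}
\item prove McDiarmid's inequality \cite{mcdiarmid} from Hoeffding's lemma and a martingale decomposition;
\item introduce a ghost sample and symmetrize, to compare the expected uniform deviation with the expected Rademacher complexity;
\item verify bounded differences for both quantities, and apply McDiarmid's inequality to remove the expectations.
\end{enumerate}
We replace all three stages by one computation, Lemma~\ref{lem:holdout}, which is carried out from first principles.

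\subsection{Overview of our techniques}

Call a sample a \emph{training} sample if its Rademacher sign is $-1$ and a \emph{hold-out} sample if its sign is $+1$. The Rademacher sum of $G$ is then its hold-out loss minus its training loss. Suppose that some $G$ has zero loss on $S$ but error rate $p$. Then for every split, one can find a matrix with zero training loss and error rate at least $p$ by looking only at the training samples. This matrix is independent of the hold-out samples, of which there are about $n/2$, so we expect it to err on at least $pn/2$ of them. Each error costs at least $1$ in hinge loss. The Rademacher complexity should therefore be at least about $p/2$, which is the theorem. The proof expresses the hold-out estimate as an exponential moment bound, because Jensen's inequality preserves such a bound when we average over the splits.

The ingredients have a history. Comparing the losses on two halves of a sample is the idea of maximal discrepancy \cite{bbl}, whose relation to Rademacher complexity is studied in \cite{bm,tzb}. Applying Jensen's inequality to the exponential moment of an average of dependent sums goes back to Hoeffding \cite[Section~5]{hoeffding}, and was used for cross-validation in \cite{bkl}; see also \cite{cornec}. Conditioning on one side of a random partition is familiar from decoupling \cite[Section~6.1]{vershynin}. Panchenko \cite{panchenko} also derives tail bounds for empirical processes by convexity, working with an independent copy of the sample. We are not aware of an earlier proof that obtains the empirical Rademacher bound directly from a hold-out estimate.

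If one only wants some efficient learner for a Frobenius-norm ball, a perceptron-type method on the semi-definite cone, in the style of \cite{pola}, is another option. It does not give \eqref{eq:shen}, which concerns an arbitrary $\calG$ and an arbitrary minimizer.

\subsection{Roadmap}

Section~\ref{sec:setup} fixes notation and the model of computation. Section~\ref{sec:alg} recalls the algorithm and proves the guarantees. The proof of the main theorem is in Section~\ref{subsec:pac}; the routine estimates of Section~\ref{subsec:rad} serve only to turn it into sample sizes. Section~\ref{sec:con} closes with two questions.

\section{Preliminaries}\label{sec:setup}

For matrices we write $A \cdot B := \tr(A\trans B)$. The norms $\onenorm{\cdot}$ and $\infnorm{\cdot}$ are entrywise, $\fronorm{\cdot}$ is the Frobenius norm, and $[n] := \{1,\dots,n\}$. To a sample $(x,y,z,b)$ we attach the matrix
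\begin{equation*}
U := b \big( (x-z)(x-z)\trans - (x-y)(x-y)\trans \big).
\end{equation*}
We identify the sample set with the independent matrices $S = (U_1,\dots,U_n)$. For $G \in \R^{d\times d}$, define
\begin{gather*}
p(G) := \Pr_D(G \cdot U \leq 0), \qquad \tL(G;U) := \max\{0, 1 - G\cdot U\},\\
\tL_S(G) := \frac1n \sum_{i=1}^n \tL(G;U_i).
\end{gather*}
Since $\twonorm{Wv}^2 = (W\trans W) \cdot (vv\trans)$, we have $b \cdot g_W(x,y,z) = (W\trans W) \cdot U$. Hence, however $\sign(0)$ is defined,
\begin{equation}\label{eq:err-p}
\err_D(W) \leq p(W\trans W).
\end{equation}

A nonempty set $\calG \subset \R^{d \times d}$ has the loss class $\Theta := \{\tL(G;\cdot) : G \in \calG\}$, whose empirical Rademacher complexity is
\begin{equation*}
\calR(\Theta \circ S) := \frac1n \EXP_\sigma \sup_{G \in \calG} \sum_{i=1}^n \sigma_i \tL(G;U_i).
\end{equation*}
Here $\sigma$ is uniform on $\{-1,1\}^n$. This quantity lies in $[0,\infty]$, because the sum has mean zero for each fixed $G$. We let $c$ be the supremum of $\tL(G;U)$ over all $G \in \calG$ and all possible samples. Every supremum over $\calG$ below is a supremum of continuous functions of $S$. It is therefore lower semi-continuous, and in particular measurable. We use the convention $e^{-\infty} = 0$.

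A claim about running time needs a way to access $\calG$ and a notion of solving a convex program. These are left implicit in \cite{shen}, and we adopt the usual ones. We count arithmetic operations, including square roots. A convex set is supplied as a compact set with a polynomial-time separation oracle, together with its affine hull and radii $\rho_0, \rho_1 > 0$. It contains a ball of radius $\rho_0$ in that hull and lies within distance $\rho_1$ of the origin. Programs are solved to a prescribed accuracy: a feasible point is \emph{$\eta$-optimal} if its value is within $\eta$ of the infimum.

\begin{fact}[Ellipsoid method; see {\cite[Section~2.2]{bubeck}}]\label{fact:ellipsoid}
Let $f$ be a continuous convex function with values in $[-\beta,\beta]$ on an $m$-dimensional convex set supplied as above, and let $0 < \eta \leq \beta$. An $\eta$-optimal point can be found in $O\big(m^2 \log\frac{2\beta\rho_1}{\eta\rho_0}\big)$ iterations. Each uses one oracle call, at most one value and one subgradient of $f$, and $O(m^2)$ further operations.
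\end{fact}

These conventions and Fact~\ref{fact:ellipsoid} concern only the running time. They play no part in the error bounds.

\section{Algorithms and Performance Guarantees}\label{sec:alg}

Given $\calG \supset \{W\trans W : W \in \calW\}$, the algorithm of \cite{shen} computes a solution $\hat G$ of
\begin{equation}\label{eq:erm}
\min_{G \in \calG} \tL_S(G).
\end{equation}
It then takes the eigenvalue decomposition $\hat G = V \Sigma V\trans$ and returns $\hat W := \Sigma^{1/2} V\trans$, so that $\hat W\trans \hat W = \hat G$. Any other factorization of this form, such as Cholesky's, gives the same predictions. The square root presupposes $\hat G \succeq 0$. When the algorithm is run, $\calG$ is therefore understood to consist of positive semi-definite matrices, as it does in both examples of \cite{shen}.

\subsection{Rademacher complexity}\label{subsec:rad}

We first estimate $\calR(\Theta \circ S)$ in those two examples. The arguments in this subsection are standard (see \cite[Chapter~26]{ssbd}) and are included to keep the sample complexity bounds self-contained. Put $M := \sum_{i=1}^n \sigma_i U_i$.

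\begin{lemma}[Contraction]\label{lem:contraction}
If $\calG$ is bounded, then $n \calR(\Theta \circ S) \leq \EXP_\sigma \sup_{G \in \calG} G \cdot M$.
\end{lemma}
\begin{proof}
The hinge function is $1$-Lipschitz. So for any bounded $a : \calG \to \R$,
\begin{align*}
&\sup_G \{a(G) + \tL(G;U_i)\} + \sup_{G'} \{a(G') - \tL(G';U_i)\} \\
&\qquad\leq \sup_{G,G'} \{a(G) + a(G') + |(G-G')\cdot U_i|\} \\
&\qquad= \sup_G \{a(G) + G \cdot U_i\} + \sup_{G'} \{a(G') - G' \cdot U_i\},
\end{align*}
where the last step uses the symmetry between $G$ and $G'$. Fix all signs except $\sigma_i$, and let $a$ be the sum of the other terms. We see that replacing $\sigma_i \tL(G;U_i)$ by $\sigma_i\, G \cdot U_i$ does not decrease the expected supremum. Do this for $i = 1,\dots,n$ in turn.
\end{proof}

\subsubsection{Frobenius-norm ball}

If $\fronorm{W} \leq r$, then $W\trans W$ belongs to $\calG_* := \{G \succeq 0 : \tr(G) \leq r^2\}$.

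\begin{corollary}\label{cor:fro}
If $\calG = \calG_*$ and $\twonorm{x} \leq \kappa$ on $\calX$, then $\calR(\Theta \circ S) \leq 4\sqrt2\, r^2\kappa^2/\sqrt{n}$.
\end{corollary}
\begin{proof}
We have $\fronorm{vv\trans - ww\trans}^2 = \twonorm{v}^4 + \twonorm{w}^4 - 2(v\trans w)^2$, so $\fronorm{U_i}^2 \leq 32\kappa^4$. Thus $\EXP_\sigma \fronorm{M}^2 = \sum_i \fronorm{U_i}^2 \leq 32 n \kappa^4$. On $\calG_*$ we have $\fronorm{G} \leq \tr(G) \leq r^2$, and so $G \cdot M \leq r^2 \fronorm{M}$. Now apply Lemma~\ref{lem:contraction}.
\end{proof}

\subsubsection{\texorpdfstring{$\ell_1$}{l1}-norm ball}

If $\onenorm{W} \leq r$, then $\onenorm{W\trans W} \leq \sum_k (\sum_j |W_{kj}|)^2 \leq r^2$. Hence $W\trans W$ belongs to $\calG_1 := \{G \succeq 0 : \onenorm{G} \leq r^2\}$.

\begin{corollary}\label{cor:l1}
If $\calG = \calG_1$ and $\infnorm{x} \leq \kappa$ on $\calX$, then $\calR(\Theta \circ S) \leq 16 r^2\kappa^2\sqrt{\log(2d)/n}$.
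\end{corollary}
\begin{proof}
Here $\infnorm{U_i} \leq \alpha := 8\kappa^2$. For $t > 0$, Jensen's inequality and $\cosh s \leq e^{s^2/2}$ give
\begin{equation*}
e^{t \EXP_\sigma \infnorm{M}} \leq \sum_{j,k} \EXP_\sigma \big( e^{tM_{jk}} + e^{-tM_{jk}} \big) \leq 2d^2 e^{n t^2\alpha^2/2}.
\end{equation*}
Taking logarithms and optimizing $t$ yields $\EXP_\sigma \infnorm{M} \leq \alpha\sqrt{2n\log(2d^2)} \leq 2\alpha\sqrt{n\log(2d)}$. Now use $G \cdot M \leq r^2 \infnorm{M}$ and Lemma~\ref{lem:contraction}.
\end{proof}

\subsection{PAC guarantees}\label{subsec:pac}

\begin{definition}[Contrastive large-margin condition \cite{shen}]\label{def:margin}
The condition holds for $D$ if some $W^* \in \calW$ has $b \cdot g_{W^*}(x,y,z) \geq 1$ almost surely.
\end{definition}

We need this condition only to see that \eqref{eq:erm} has value zero. The probabilistic work is done by the next lemma.

\begin{lemma}\label{lem:holdout}
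Let $D$ and $\calG \neq \emptyset$ be arbitrary, and let $\delta \in (0,1)$. With probability at least $1-\delta$, every $G \in \calG$ satisfies
\begin{equation*}
p(G) \leq \tL_S(G) + 2\calR(\Theta \circ S) + 2\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $\lambda > 0$. Since $\tL(G;U) \geq \ind{G \cdot U \leq 0}$ and $e^{-\lambda} \leq 1 - \lambda + \lambda^2/2$, each fixed $G$ has
\begin{equation}\label{eq:one}
\EXP\, e^{-\lambda \tL(G;U)} \leq 1 - \lambda p(G) + \lambda^2/2 \leq e^{-\lambda (p(G) - \lambda/2)}.
\end{equation}
For a set $I \subset [n]$ of hold-out indices, define
\begin{align*}
A_I &:= \sup_{G \in \calG} \Big\{ \sum_{i \in I} \tL(G;U_i) - \sum_{i \notin I} \tL(G;U_i) \Big\},\\
B_I &:= \sup_{G \in \calG} \Big\{ |I| \big(p(G) - \lambda/2\big) - \sum_{i \notin I} \tL(G;U_i) \Big\}.
\end{align*}
Fix $I$ and condition on $(U_i)_{i \notin I}$, which determines $B_I$. For each $G$, bound $A_I$ from below by its term at $G$. Independence and \eqref{eq:one} then give
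\begin{equation*}
\EXP\big[ e^{-\lambda A_I} \bigm| (U_i)_{i \notin I} \big] \leq \exp\Big( -\lambda |I| \big(p(G) - \lambda/2\big) + \lambda \sum_{i \notin I} \tL(G;U_i) \Big).
\end{equation*}
The left side does not depend on $G$, and the infimum of the right side over $G$ is $e^{-\lambda B_I}$. Hence $\EXP_S\, e^{\lambda(B_I - A_I)} \leq 1$.

Now let $I = \{i : \sigma_i = 1\}$ be uniformly random, so that $\EXP_I A_I = n\calR(\Theta \circ S)$. By Jensen's inequality,
\begin{equation*}
\EXP_S \exp\Big( \lambda \big( \EXP_I B_I - n \calR(\Theta \circ S) \big) \Big) \leq \EXP_I \EXP_S\, e^{\lambda(B_I - A_I)} \leq 1.
\end{equation*}
So with probability at least $1-\delta$, every $G \in \calG$ satisfies
\begin{equation}\label{eq:final}
\frac n2 \Big( p(G) - \frac\lambda2 - \tL_S(G) \Big) \leq \EXP_I B_I \leq n\calR(\Theta \circ S) + \frac{\log(1/\delta)}{\lambda}.
\end{equation}
The right inequality is Markov's. The left one holds for every $S$: bound $B_I$ from below by its term at $G$, and note that each index lies in $I$ with probability $1/2$. The choice $\lambda = 2\sqrt{\log(1/\delta)/n}$ gives the claim.
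\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the contrastive large-margin condition holds and that $\calG \supset \{W\trans W : W \in \calW\}$. Let $\delta \in (0,1)$ and $\eta \geq 0$. With probability at least $1-\delta$, every $\eta$-optimal solution $\hat G$ of \eqref{eq:erm} and every $\hat W$ with $\hat W\trans \hat W = \hat G$ satisfy
\begin{equation}\label{eq:sharp}
\err_D(\hat W) \leq \eta + 2\calR(\Theta \circ S) + 2\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation}
If $\eta \leq 1/\sqrt n$, and in particular if $\hat G$ is exactly optimal, then on the same event
\begin{equation}\label{eq:original}
\err_D(\hat W) \leq 2\calR(\Theta \circ S) + 5c\sqrt{\frac{2\log(8/\delta)}{n}}.
\end{equation}
When $\calG$ is convex, such a $\hat W$ with $\eta = 1/\sqrt n$ can be computed in polynomial time, in the sense of Section~\ref{sec:setup}.
\end{theorem}
\begin{proof}
The matrix $(W^*)\trans W^* \in \calG$ has zero loss almost surely, so $\tL_S(\hat G) \leq \eta$. Thus \eqref{eq:err-p} and Lemma~\ref{lem:holdout} give \eqref{eq:sharp}.

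If $c \geq 1$, then \eqref{eq:original} follows from \eqref{eq:sharp}, because $1 + 2\sqrt{\log(1/\delta)} \leq 3\sqrt{\log(8/\delta)}$. If $c < 1$, then $\hat G \cdot U > 0$ for every possible sample. In that case $\err_D(\hat W) = 0$ and \eqref{eq:original} is trivial.

Finally, $\tL_S$ is convex and is bounded on $\calG$ by $1 + \rho_1 \max_i \fronorm{U_i}$. It has the subgradient $-\frac1n\sum_i \ind{G \cdot U_i < 1}\, U_i$ at $G$. So Fact~\ref{fact:ellipsoid} finds $\hat G$ in polynomial time, and a Cholesky factorization gives $\hat W$ in $O(d^3)$ more operations.
\end{proof}

The estimates of Section~\ref{subsec:rad} now give explicit sample sizes.

\begin{corollary}\label{cor:sample}
Under the assumptions of Theorem~\ref{thm:main}, put $K := 4\sqrt2\, r^2\kappa^2$ in the setting of Corollary~\ref{cor:fro}, and $K := 16 r^2\kappa^2\sqrt{\log(2d)}$ in that of Corollary~\ref{cor:l1}. Given
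\begin{equation*}
n \geq \epsilon^{-2} \Big( 1 + 2K + 2\sqrt{\log(1/\delta)} \Big)^2
\end{equation*}
samples, the algorithm runs in polynomial time and achieves $\err_D(\hat W) \leq \epsilon$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
For the error rate, use \eqref{eq:sharp} with $\eta = 1/\sqrt n$ and $\calR(\Theta \circ S) \leq K/\sqrt n$. For the running time, work in the space of symmetric matrices. Both $\calG_*$ and $\calG_1$ lie within distance $r^2$ of the origin. Both contain the ball of radius $\rho_0 = r^2/(2d)$ around $\rho_0$ times the identity. If $G$ violates the trace or the $\ell_1$ constraint, it is separated by the identity or by its own sign matrix, respectively. If $G \not\succeq 0$, symmetric Gaussian elimination finds $v$ with $v\trans G v < 0$, and $vv\trans$ separates.
\end{proof}

Up to absolute constants, this recovers both sample complexity bounds of \cite{shen}. In the Frobenius case the factor $\log d$ is no longer present.

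\begin{remark}
The argument also proves the classical Rademacher bound itself. Let $\calF$ be a countable class of measurable functions with values in $[0,c]$, where $c>0$. Hoeffding's lemma \cite{hoeffding} states that $\EXP\, e^{-\lambda f} \leq e^{-\lambda(\EXP f - \lambda c^2/8)}$. Using it in place of \eqref{eq:one} gives \eqref{eq:final} with $\EXP f - \lambda c^2/8$ in place of $p(G) - \lambda/2$. Take $\lambda = (4/c)\sqrt{\log(1/\delta)/n}$. Then with probability at least $1-\delta$, every $f \in \calF$ satisfies
\begin{equation*}
\EXP f \leq \frac1n\sum_{i=1}^n f(U_i) + 2\calR(\calF \circ S) + c\sqrt{\frac{\log(1/\delta)}{n}}.
\end{equation*}
The corresponding last term in \cite[Theorem~3.3]{mohri} is $3c\sqrt{\log(2/\delta)/(2n)}$.
\end{remark}

\subsection{Extension to multiple negative examples}

Shen also treats samples $(x,y,z_1,\dots,z_k)$ in which $y$ is the example closest to $x$. For such a sample, put
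\begin{equation*}
m_G := \min_{1 \leq j \leq k} G \cdot \big( (x-z_j)(x-z_j)\trans - (x-y)(x-y)\trans \big),
\end{equation*}
and let $\calQ$ be the class of losses $\max\{0, 1-m_G\}$ with $G \in \calG$. A representation $W$ can err only when $m_{W\trans W} \leq 0$, and the margin condition reads $m_{(W^*)\trans W^*} \geq 1$.

The proof of Lemma~\ref{lem:holdout} used only two properties of the loss: it is continuous in the sample, and it dominates the indicator of the event defining $p(G)$. Both remain true with $m_G$ in place of $G \cdot U$. The new loss is also a maximum of $k+1$ explicit affine functions of $G$, so Fact~\ref{fact:ellipsoid} still applies. Theorem~\ref{thm:main} therefore holds in this setting, with $\calQ$ in place of $\Theta$.

\section{Conclusion and Open Questions}\label{sec:con}

We have shown that the PAC guarantee of \cite{shen} is a hold-out estimate averaged over all splits of the sample. The proof compares the error rate and the empirical Rademacher complexity on the same data. Neither quantity has to concentrate around its mean, which is why no bound on the loss is needed.

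Two questions remain. First, triples in practice are often built from a shared pool of examples and so are dependent. Can one split the pool instead of the triples and keep an equally short proof? Second, Lemma~\ref{lem:holdout} uses the complexity of the whole class. Does a similar splitting argument give the localized bounds of \cite{bbm} without Talagrand's concentration inequality?

\end{document}
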